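# Fixed Hints Are Not Enough: A Nearly Exponential Lower Bound for Tabular UFT with Vanishing Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified Fine-Tuning (UFT) starts reinforcement learning from prefixes of a known solution, called hints, and adds a supervised term of weight $\beta$. Its convergence theorem asserts that a tabular version of the method has cost polynomial in the reasoning length $H$ for all sufficiently small $\beta$. We show that this is false.

Consider $T$ iterations with learning rate $\eta\le T^{-1/2}$, which includes the rate in the original analysis, and let $\beta$ be zero or below an explicit, exponentially small threshold. For every fixed distribution of hint lengths, the worst case requires $T\ge\exp(\Omega(H/\log^3H))$. The hard instances are binary trees with graded rewards, reward gap $0.9$, and nonuniform reference policies with parameters at most $H$. At $\beta=0$, an upper bound for uniform or geometric hints matches the exponent up to logarithmic factors. With rewards restricted to $\{0,0.1,1\}$, we obtain the lower bound $\exp(\Omega(\sqrt H))$. The results do not cover annealed hints or inverse-polynomial $\beta$.

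> “过而不改，是谓过矣。”
> "To err and not correct it is the real error." (Confucius)

## 1 Introduction

A student who rehearses a mistake many times needs many corrections. If the exercise then comes up less often, the mistake can persist long after its cause is gone. We show that this effect can cancel almost all of the worst-case benefit of hints.

Liu, Farina and Ozdaglar [1] add two ingredients to reinforcement fine-tuning (RFT):

- **Hints.** Rollouts begin partway along a correct solution, as in $\mathrm R^3$ [2].
- **Supervision.** The log-likelihood of the hint enters the objective with weight $\beta$.

On trees of height $H$ and branching factor $B$, they prove that RFT needs $\Omega(B^H)$ samples. For UFT they state the bound $O(BH^5\log^2B/\Delta^2)$, where $\Delta$ is the reward gap. Their theorem places no lower bound on $\beta$, so it attributes the entire speed-up to hints.

We determine what hints alone achieve in their algorithm. With their hint distribution and learning rate, the worst-case cost is $\exp(\tilde\Theta(H))$. The reason is that the algorithm updates every node it visits, at a frequency that depends on the current policy. A node can therefore learn a wrong preference quickly and unlearn it slowly, and these delays multiply along the solution.

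The closest earlier lower bound is that of Li, Wei, Chi and Chen [3], who compound delays for vanilla softmax policy gradient. Their delays come from vanishing gradients, which UFT's natural-gradient update avoids. Appendix A discusses further related work.

### 1.1 Contribution

1. **A nearly exponential lower bound.** For negligible $\beta$ and $\eta\le T^{-1/2}$, every fixed hint distribution needs $\exp(\tilde\Omega(H))$ iterations on some tree with graded rewards (Theorem 1).
2. **A counterexample to the convergence theorem.** The theorem of [1] fails for very small $\beta$, even with its own three reward values and reference parameters of size $O(\log H)$ (Theorem 2 and Corollary 3).
3. **A nearly matching upper bound and a repair.** At $\beta=0$, geometric hints achieve $\exp(O(H))$. Updating only the first node of each trajectory gives a polynomial bound (Proposition 4).

## 2 Preliminaries

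**Notation.** We write $\sigma(z)=1/(1+e^{-z})$ and $x_+=\max\{x,0\}$. Throughout, $H$ is sufficiently large and $c>0$ is a sufficiently small absolute constant.

**Search Tree.** We use the model of [1]. A complete $B$-ary tree of height $H$ has deterministic leaf rewards in $[0,1]$. The given solution $s_0^*,a_0^*,\dots,s_H^*$ ends at a leaf of maximal reward $V^*$. Every suboptimal leaf has reward at most $V^*-\Delta$. The *pass@1* of a policy is its probability of reaching an optimal leaf from the root.

Policies have the form $\pi(a\mid s)\propto e^{\theta(s,a)}$ and start at $\theta^{\rm ref}$. Put $K=\ln B+2\|\theta^{\rm ref}\|_\infty$. We call an instance *simple* if $B=2$, the leaf $s_H^*$ has reward $1$, and all other leaves have reward at most $0.1$.

**The Algorithm.** By UFT we mean Algorithm 2 of [1], with a fixed hint distribution $\nu$ on $\{0,\dots,H\}$. That paper takes $\nu$ uniform and remarks that any distribution of full support would do. After dropping terms that do not affect the policy, an iteration is as follows.

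1. Draw $l\sim\nu$ and sample a *main trajectory* from $s_l^*$. Its non-leaf nodes are *visited*.
2. For each visited $s$ and each action $a$, sample an independent rollout from the corresponding child. Call it a *probe*, and call its reward $\tilde Q(s,a)$.
3. At each visited $s$, add $\eta\tilde Q(s,a)-\eta\beta\ln\frac{\pi(a\mid s)}{\pi^{\rm ref}(a\mid s)}$ to $\theta(s,a)$. For each $h<l$, add $\eta\beta/\pi(a_h^*\mid s_h^*)$ to $\theta(s_h^*,a_h^*)$.

The output is one of the iterates $\pi^{(0)},\dots,\pi^{(T)}$. We say UFT *fails* if, with probability at least $1-1/H$, all of them have pass@1 at most $1/H$. We call $\beta$ *negligible* if

$$0\le\beta\le\frac{\exp(-\eta T-2\|\theta^{\rm ref}\|_\infty)}{4T^2H^5}.$$

## 3 The Hard Instances

This section is an informal guide to the proofs in the appendices.

### 3.1 Traps and Gates

Suppose that, until time $\tau$, continuing along the solution from some node earns at most $v$. Give this node, the *trap*, an exit of reward $v+\delta$. Each visit lowers its preference for the correct action by at least $\eta\delta$.

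Hints that end above the trap bring it visits at rate $w$. Shortly before time $\tau$, its parent, the *gate*, switches to a marginally better exit. The trap is then visited only through its own hints, at a rate $u\ll w$. It cannot recover until a time of order $(\delta w/u)\tau$.

Under uniform hints, a block of $k$ nodes has $w/u\approx k$. Stacking about $\sqrt H$ blocks, with $k$ and $1/\delta$ of order $\sqrt H$, gives a delay of $\exp(\Omega(\sqrt H))$.

### 3.2 Reusing the Reward Range

Each block above raises the reward level by about $\delta$, which limits the number of blocks. To go further, we use *clocks*: subtrees whose values rise after prescribed numbers of visits.

Two clocks, one at the trap and one at the gate, let traffic pass only during a late interval. Such a block leaves the early reward level unchanged and divides the late excess by $32$. Hence $O(\log H)$ blocks double the delay while raising the reward level by at most $1/H$.

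## 4 Theoretical Results

**Theorem 1 (Lower bound).** *Let $\nu$ be any hint distribution, $T\le\exp(cH/\ln^3H)$, and $0<\eta\le T^{-1/2}$. There is a simple instance with $\|\theta^{\rm ref}\|_\infty=O(\ln H\cdot\ln(TH))\le H$ on which UFT fails for every negligible $\beta$. For uniform $\nu$, this holds for all $T\le\exp(cH/\ln^2H)$.*

The proof is in Appendix D. The simpler construction of Section 3.1, analyzed in Appendix C, allows either larger learning rates or only three reward values.

**Theorem 2.** *Let $\nu$ be any hint distribution, $T\le\exp(c\sqrt H)$, and $0<\eta\le1$. There is a simple instance with $\|\theta^{\rm ref}\|_\infty\le4\ln(TH^5)$ on which UFT fails for every negligible $\beta$. If $\eta\le T^{-1/2}$, all rewards can be taken in $\{0,0.1,1\}$.*

The formal convergence theorem in [1, Appendix E] claims pass@1 at least $1/2$ whenever

$$\beta\le\frac{\Delta}{12(H+1)^2K},\qquad T=\left(\frac{12(H+1)^2(K+7)}{\Delta}\right)^2.\tag{1}$$

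Its proof takes $\eta=T^{-1/2}$.

**Corollary 3.** *That claim is false. There is a simple instance with rewards in $\{0,0.1,1\}$ and $\|\theta^{\rm ref}\|_\infty=40\ln H$ on which, for these $T,\eta$ and every $\beta\in[0,e^{-H^3}]$, the output has expected pass@1 at most $2/H$.*

*Proof.* Take $T$ from (1), rounded up, with $\Delta=0.9$ and $K=\ln2+80\ln H$. Then $T\le H^5$, so Theorem 2 gives an instance with reference norm at most $40\ln H$. Adding a common constant to both parameters of one node makes the norm exactly $40\ln H$ and changes no policy. Since $\eta T=O(H^2\ln H)$, every $\beta\le e^{-H^3}$ is negligible and satisfies (1). ∎

The gap in [1] is in its Appendix E.2. There, a bound on $\sum_tp_tx_t$ is used to bound $\sum_tx_t$, where $p_t$ is a visit probability and $x_t$ is the advantage of the correct action. But $p_t$ varies with $t$, and $x_t$ can be negative. At our traps, $p_t$ is large while $x_t<0$ and small afterwards.

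**Proposition 4 (Upper bound).** *Let $\beta=0$, $\eta=T^{-1/2}$, and let $\nu$ have full support. On every instance, a uniformly random iterate among $\pi^{(0)},\dots,\pi^{(T-1)}$ has expected pass@1 at least*

$$1-\frac{C_\nu(K+1)}{\Delta\sqrt T},\qquad C_\nu=\sum_{h<H}\frac1{\nu(h)}\prod_{i<h}\frac{\nu([0,i])}{\nu(i)}.$$

*If only the starting node $s_l^*$ is updated, $C_\nu$ can be replaced by $\sum_{h<H}1/\nu(h)$.*

Uniform hints have $C_\nu\le(H+1)!$, and $\nu(h)\propto2^h$ gives $C_\nu\le H2^{H+1}$. The exponent in Theorem 1 is therefore optimal up to logarithmic factors.

With uniform hints and only the starting node updated, $O(H^4(K+1)^2/\Delta^2)$ iterations suffice. Thus discarding the other updates reduces the worst-case cost from nearly exponential to polynomial.

## 5 Conclusion and Limitations

Hints from a fixed distribution do not by themselves make the analyzed algorithm polynomial. A polynomial guarantee for it must use a positive lower bound on $\beta$.

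Our lower bounds concern this algorithm, since copying the given solution solves any instance. The hard instance depends on $\nu$, $\eta$ and $T$, and its reference policy is nonuniform. Theorem 1 needs finely graded rewards. The results do not contradict the experiments in [1], which use annealed hints and $\beta=10^{-3}$. We leave open the exact logarithmic factors, the case of a uniform reference policy, and the true exponent with three reward values.

## Appendix A: Related Work

**Hints and Resets.** Guarantees based on exploratory restarts go back to Kakade and Langford [5]. Setlur et al. [6] state a polynomial guarantee for a different natural-gradient method, whose critic is fitted on solution prefixes. Exponential and $\exp(\Theta(\sqrt H))$ bounds for learning with resets appear in [7, 8]. Those bounds rely on rich observations and restricted policy classes, whereas our instances are deterministic and tabular. The error recursion in Proposition 4 resembles the ones used there.

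**Slow Policy Optimization.** The idea of compounding delays along a chain appears in [3] and in the domino example of Laroche and Tachet [4]. Both concern vanilla policy gradient, where an unlikely action receives a small update. In UFT, every action at a visited node receives a full update.

**Unequal Update Frequencies.** Update frequencies are known to matter in Monte Carlo policy iteration, and updating only the initial state is a standard way to control them [9, 10]. Oliviers and Vinnicombe [10] show that greedy, value-based methods with exploring starts can converge to suboptimal solutions. Our results give a finite-time cost for a no-regret method that does eventually succeed.

## Appendix B: Extended Preliminaries

Put $\Lambda=\ln(TH^5)$. The two actions are *go* and *exit*, and the solution always goes. A node's *logit* is $z=\theta(s,\text{go})-\theta(s,\text{exit})$. We realize an initial logit $z$ by the parameters $(z/2,-z/2)$.

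At $\beta=0$, a visit adds $\eta(X-Y)$ to the logit, where $X$ and $Y$ are the rewards of the go and exit probes. *Time $t$* refers to the state before iteration $t$.

### B.1 The Clipped Process

A node is *open* if $z\ge\Lambda$ and *shut* if $z\le-\Lambda$. Let $\bar\sigma(z)$ equal $1$ at open nodes, $0$ at shut nodes, and $\sigma(z)$ otherwise. The *clipped process* has $\beta=0$ and goes with probability $\bar\sigma(z)$.

**Lemma 5.** *Let $\eta\le1$. Suppose that in the clipped process, with probability at least $1-1/(2H)$, some solution node is shut at all times $0,\dots,T$. Then UFT fails for every negligible $\beta$.*

*Proof.* All logits in the clipped process are bounded in absolute value by $Z=\eta T+2\|\theta^{\rm ref}\|_\infty$. Couple the two processes. While their draws agree and their logits differ by at most $1$, the $\beta$ terms move a logit by at most $4\beta e^Z$ per iteration. The difference therefore stays at most $4T\beta e^Z\le e^{-\Lambda}$.

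There are at most $3TH^2$ action draws. Each disagrees with probability at most $2e^{-\Lambda}$, for a total of $6/H^3$. When the coupling holds and the node is shut, pass@1 is at most $e^{1-\Lambda}\le1/H$. ∎

The lower-bound proofs below all concern the clipped process.

### B.2 Blocks

A *sink of reward $r$* is a subtree whose leaves all have reward $r$. By default, a solution node has initial logit $\Lambda$ and exits to a sink of reward $0$. Such a node stays open. A node is *capped by $v$ before $\tau$* if, at every time $t<\tau$, every possible rollout from it earns at most $v$.

Choose positions $H/2>b_1>\dots>b_J\ge1$, at least two apart, and put $b_{J+1}=-1$. Block $j$ consists of the solution nodes at positions $b_{j+1}+1,\dots,b_j$. Its last node is its *trap*, and the preceding node is its *gate*. Its *input* is $s^*_{b_j+1}$, and its *output* is its first node. Write

$$u=\nu(b_j),\qquad w=\nu([b_{j+1}+1,b_j-1]),\qquad \rho=w/u.$$

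An iteration is a *trap round* if $l=b_j$, and a *gate round* if $l$ lies elsewhere in the block.

Each block receives a *deadline* $\tau'\le T$, and deadlines will be nondecreasing in $j$. We show that each trap is shut at all times $t\le\tau'$ and that each output obeys certain caps.

When proving this at time $t$, we make the following *standing assumptions* about all earlier times: the input caps held, the block's own trap was shut, and the trap above it, if any, was shut. Induction on $t$, over all blocks at once, justifies them.

Under these assumptions, the gate is visited exactly in gate rounds. The trap is visited exactly in trap rounds and in *passes*, meaning gate rounds in which the main trajectory goes at the gate.

**Lemma 6 (Placement).** *Let $n\ge3$, $k\ge2$ and $nk<H/2$. Suppose $\nu(h)>1/T$ for $1\le h<H/2$. There is a system of at most $n$ blocks with*

$$\rho_j\ge k/4\quad(j\ge2),\qquad\prod_{j\ge2}\frac{4\rho_j}k\ge\frac{2^{n-2}}{\sqrt T}.$$

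*Proof.* Let $m_i$ be the minimum of $\nu$ on $I_i=\{(i-1)k+1,\dots,ik\}$. The numbers $\gamma_i=4m_{i-1}/m_i$, for $2\le i\le n-1$, have product at least $4^{n-2}/T$. Keep the parity class of indices with the larger product, and discard the indices with $\gamma_i<1$.

Put a trap at a minimizer in each remaining $I_i$, and put $b_1=nk$. The block ending in such an $I_i$ contains $I_{i-1}$, so its ratio is at least $k\gamma_i/4$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Delay Blocks

We use two Chernoff bounds. A binomial variable of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One of mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 7 (Delay).** *Let $\eta\le1$, $v\ge0$, $\delta>0$, $v+2\delta\le0.1$, and $0\le\tau\le\tau'\le T$. Suppose the input is capped by $v$ before $\tau$, and*

$$u\tau'\le\max\{\delta w\tau/20,\ 1/\eta\}.$$

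*The block can be built from sinks and initial logits of size at most $8\Lambda$ so that its trap is shut through $\tau'$ and its output is capped by $v+2\delta$ before $\tau'$. The exceptional probability is at most $2e^{-\Lambda}$.*

*Proof.* We keep the trap's logit at most $-2\Lambda$. Every assertion that the gate or trap is open or shut will have a spare margin of $\Lambda$.

*Case 1: $\eta\delta w\tau\le60\Lambda$.* Give both nodes sinks of reward $v$. Start the gate at $-2\Lambda$ and the trap at $-8\Lambda$. The gate's two probes tie, so it stays shut. Since $u\tau'\le3\Lambda/\eta$, there are at most $6\Lambda/\eta$ trap rounds by the deadline, except with probability $e^{-\Lambda}$. Each raises the trap's logit by at most $\eta$.

*Case 2: $\eta\delta w\tau>60\Lambda$.* Put $n=w\tau/10$ and $\epsilon=\Lambda/(\eta n)<\delta$. Give the trap a sink of reward $v+\delta$ and logit $-2\Lambda$. Give the gate a sink of reward $v+\delta+\epsilon$ and logit $3\Lambda$.

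After $i$ gate rounds, the gate's logit is $(3-i/n)\Lambda$. It is open for $i\le n$ and shut for $i\ge5n$. Except with probability $e^{-\Lambda}$, at least $5n$ gate rounds occur before $\tau$.

The trap therefore receives at least $n$ visits before $\tau$. Each visit before $\tau$ lowers its logit by at least $\eta\delta$. Afterwards it is visited only in trap rounds. Since $u\tau'\le\delta n/2$ and $\delta n/2\ge3\Lambda$, at most $\delta n$ of these occur by the deadline, except with probability $e^{-\Lambda}$. Together they raise the logit by at most $\eta\delta n$. ∎

### C.2 Stacking the Blocks

If $\nu(b)\le1/T$ for some $1\le b<H/2$, use one delay block ending at $b$, with $\tau=0$ and $\tau'=T$.

Otherwise, apply Lemma 6 with $n=\lfloor\sqrt H/60\rfloor$ and $k=1600n$. Put $\delta=1/(20n)$, so that $\delta\rho_j/20=4\rho_j/k$. Define

$$\tau_0=0,\qquad\tau_1=1,\qquad\tau_j=\min\{T,\ (4\rho_j/k)\tau_{j-1}\}\quad(j\ge2).$$

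Apply Lemma 7 to block $j$ with $v=2\delta(j-1)$ and $(\tau,\tau')=(\tau_{j-1},\tau_j)$. For small $c$ we have $T^{3/2}\le2^{n-2}$, so $\tau_J=T$. Lemma 5 now proves the first assertion of Theorem 2.

### C.3 Three Reward Values

Assume $\eta\le T^{-1/2}$ and put $D=\lfloor H/20\rfloor$. Replace each gate or trap sink of reward $r$ by a subtree with zero logits. Its reward depends only on actions $4D+1,\dots,5D$ within the subtree. The reward is $0.1$ for $\lfloor10r2^D\rfloor$ of these action patterns and $0$ for the rest.

Call the subtrees at relative depth $4D$ *cells*. A rollout entering a cell that has never been updated returns a fresh coin whose mean is within $2^{-D}$ of $r$. Define an *ideal process* in which every entry into a cell returns such a coin. The two processes agree outside the cells until a trajectory enters a cell visited in an earlier iteration. We show that this is unlikely in the ideal process.

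Fix one replaced sink. For each of its nodes $s$ above the cells, draw in advance the coins that its probes will return at successive visits. They define a mean-zero walk for the logit. The maximal absolute values $Z_s$ of these walks over $T$ steps are independent, and Doob's inequality gives

$$\|Z_s\|_2\le2(0.1)\eta\sqrt T\le0.2.$$

Each action at $s$ always has probability at most $\frac12+\frac14Z_s$. Define the *weight* of a downward path as the product of these bounds. By Markov's inequality, a path of length $q$ has weight above $0.9^q$ with probability at most $(0.55/0.9)^{2q}\le(3/8)^q$.

Hence, except with probability $(3/4)^D+(27/32)^D$, all paths from depth $0$ to $D$ have weight at most $0.9^D$, and all paths from depth $D$ to $4D$ have weight at most $0.9^{3D}$. Condition on coins with this property. Then:

- The main trajectories reach distinct nodes at depth $D$, except with probability $T^20.9^D$.
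- A probe starting outside the subtree, or at depth at most $D$, enters a previously visited cell with probability at most $T0.9^{3D}$.
- A probe starting deeper stays below the current main trajectory's node at depth $D$, which is new.

There are at most $2HT$ probes and $H$ replaced sinks. Since $T\le e^{c\sqrt H}$, the processes agree except with probability $e^{-\Omega(H)}$.

In the ideal process, define *nominal* logits and caps by crediting each probe with the original reward of the sink it enters. At a gate or trap, the actual and nominal logits differ by a bias of at most $2T2^{-D}$ plus a martingale with increments at most $0.2\eta$. By Azuma's maximal inequality, all these differences stay below $\Lambda$, except with probability $He^{-\Omega(\Lambda^2)}$.

The spare margin in Lemma 7 lets its proof run unchanged on nominal logits. Default nodes still stay open, because their exit probes return $0$. Section C.2 therefore applies. ∎

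## Appendix D: Proof of Theorem 1

Put

$$L=\lceil\log_2H\rceil,\qquad\rho_0=10^5L,\qquad T_0=T/H^{11},\qquad\kappa=\sqrt{HT_0}.$$

Then $\eta\kappa\le H^{-5}$. Sections D.1 and D.2 concern times up to $T_0$ and are used only when $T_0\ge1$.

For martingale differences bounded by $2$, Azuma's maximal inequality bounds all sums over subintervals of $[0,T_0]$ by $\kappa$ in absolute value, except with probability $e^{-\Omega(H)}$. We apply this to $O(H^2)$ sequences identified below, each stopped if the assumptions defining it first fail. We work on the event that all these bounds hold, and refer to them as *concentration*.

### D.1 Clocks

**Lemma 8 (Clock).** *Let $W>0$, and let $f:\mathbb R\to[0,0.1]$ be a nondecreasing, right-continuous step function with at most three jumps. Suppose the jumps lie in $[W,N]$ with $N\le T_0$, are at least $2W$ apart, and have heights at least $20\Lambda/(\eta W)$.*

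*There is a subtree off the solution, needing height at most $3\log_2(T+1)$ and initial logits $O(\Lambda N/W)$, with the following property. Its value after $n$ visits is $F(n)$, for a random nondecreasing function $F$ such that:*

*(a) Both $F(n)$ and every possible rollout reward after $n$ visits lie in $[f(n-W),f(n+W)]$.*

*(b) If $n$ is at distance at least $W$ from every jump, then $\left|\sum_{i=0}^{n-1}F(i)-\int_0^nf\right|\le H\kappa$.*

*Proof.* **Construction.** Split a jump of height $g$ into steps

$$g_i=\frac{g\,2^{i-1}}{2^d-1},\qquad e_i=\frac{\Lambda}{\eta g_i},\qquad1\le i\le d.$$

Take $d$ maximal subject to $e_1\le W/20$. Then $e_1>W/60$ and $d\le\log_2(T+1)$. Choose locations $N_i$ with $N_i-N_{i-1}=9e_i$ for $i\ge2$, translated so that their $g_i$-weighted mean is the location of the jump. They all lie within $0.45W$ of it.

List the steps of all jumps in order and reindex them. With $N_0=e_0=0$, we have

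$$n_i:=N_i-N_{i-1}\ge3(e_{i-1}+e_i).$$

Build a chain $c_1,c_2,\dots$ with one node per step. Node $c_i$ has initial logit $-\eta g_in_i=-\Lambda n_i/e_i$, which has size $O(\Lambda N/W)$. It exits to a sink of reward $f(0)+\sum_{j<i}g_j$. The last node goes to a sink whose reward is the final value of $f$. Rewards increase along the chain, so no logit ever decreases.

**Order of opening.** We claim that $c_{i+1}$ is shut whenever $c_i$ is not open. Suppose this held at all earlier times, and $c_i$ is not open. Each visit to $c_i$ has added exactly $\eta g_i$, so it has had at most $2e_i+1$ visits while not shut. Thus $c_{i+1}$ has had at most $2e_i+1\le n_{i+1}-e_{i+1}$ visits. Each added $\eta g_{i+1}$, so it is still shut.

**Times of opening.** We next show that, after $n$ visits to $c_1$, node $c_i$ goes with probability

$$\bar\sigma\big(\eta g_i(n-\tilde N_i)\big),\qquad\text{where }|\tilde N_i-N_i|\le(i-1)(\kappa+1).\tag{2}$$

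The error here is at most $H\kappa\le e_i$. Since $\bar\sigma$ is monotone and $\bar\sigma(z)+\bar\sigma(-z)=1$, comparison with an integral gives

$$\left|\sum_{m=0}^{n-1}\bar\sigma\big(\eta g_i(m-\tilde N_i)\big)-(n-\tilde N_i)\right|\le1\qquad(n\ge\tilde N_i+e_i).\tag{3}$$

Formula (2) holds for $i=1$ with $\tilde N_1=N_1$. Suppose it holds for $i$. By the order of opening, (2) is also the probability that a visit to $c_1$ reaches $c_{i+1}$.

If $c_i$ opens after $n^\circ$ visits to $c_1$, then concentration and (3) show that $c_{i+1}$ has had $n^\circ-\tilde N_i$ visits, up to an error of $\kappa+1$. Every later visit reaches $c_{i+1}$. This gives (2) for $i+1$ and $n\ge n^\circ$. For $n<n^\circ$, both the probability and the formula vanish, because $\tilde N_i+e_i\le\tilde N_{i+1}-e_{i+1}$. If $c_i$ never opens, take $\tilde N_{i+1}=\tilde N_i+n_{i+1}$.

**Conclusion.** The value of the chain is

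$$F(n)=f(0)+\sum_ig_i\,\bar\sigma\big(\eta g_i(n-\tilde N_i)\big).$$

Each interval $[\tilde N_i-e_i,\tilde N_i+e_i]$ lies within $W$ of its jump, which proves (a). Equation (3) and the choice of weighted means bound the error in (b) by $\sum_ig_i(H\kappa+1)\le H\kappa$. ∎

### D.2 Damping Blocks

**Lemma 9 (Damping).** *Let $\rho_0\le\rho\le H^3$, $0<A\le1$, $v\ge0$ and $v+A/32\le0.1$. Put $\lambda=\tau'/(52L)$, and assume $0<13\lambda\le\tau\le\tau'\le T_0$. Suppose the input is capped by $v$ before $\tau$, and by $v+A$ before $\tau'$.*

*The block can be built with initial logits $O(L\Lambda)$ so that its trap is shut through $\tau'$, and its output is capped by $v$ before $\tau-13\lambda$ and by $v+A/32$ before $\tau'$. The additional exceptional probability is at most $e^{-\Lambda}$.*

*Proof.* Put $\alpha=A/96$.

First suppose $\eta\alpha u\lambda<80\Lambda$. Then $u\tau'\le\mu:=4\cdot10^5L\Lambda/(\eta A)$. Give the gate and trap sinks of reward $v$, and logits $-\Lambda$ and $-\Lambda-2\eta A\mu$ respectively. The gate stays shut. Except with probability $e^{-\Lambda}$, at most $2\mu$ trap rounds occur by the deadline, and each adds at most $\eta A$. This proves the lemma in this case.

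Now suppose $\eta\alpha u\lambda\ge80\Lambda$. In particular, $u\lambda\ge H^5\kappa$. Put $t_i=\tau-(13-i)\lambda$. Rounding these times changes counts by at most one, which the errors below absorb.

Start both logits at $-\Lambda$. Let both exits be clocks with initial value $v$:

- The trap's clock has window $u\lambda/4$ and one jump of height $2\alpha$, at $ut_3$.
- The gate's clock has window $W=w\lambda/4$ and three jumps of height $\alpha$, at $wt_1$, $N^*$ and $wt_7$, where

$$N^*=wt_5+\frac{\Lambda-1}{\eta\alpha}\le wt_5+\frac{w\lambda}{80}.$$

Lemma 8 applies to both clocks and gives logits $O(L\Lambda)$. Let $F$ and $G$ be the value functions of the gate's and trap's clocks, each minus $v$. Let $n(t)$ and $m(t)$ be their visit counts, and let $z(t)$ be the gate's logit.

**Step 1: the gate is shut through $t_4$.** As long as it has been shut, concentration gives $|n(t)-wt|\le\kappa$ and $|m(t)-ut|\le\kappa$. Up to $t_2$, the gate's go probe returns $v$ by Lemma 8(a), so $z$ does not increase.

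While the gate is shut, the increment of $z/\eta$ has the same conditional mean as

$$\rho\,\mathbf 1[\text{trap round}]\,G(m(t))-\mathbf 1[\text{gate round}]\,F(n(t)).$$

Concentration, applied after dividing by $\rho$, gives

$$z(t)=-\Lambda+\eta\rho\sum_{i<m(t)}G(i)-\eta\sum_{i<n(t)}F(i)+O(\eta\rho\kappa).\tag{4}$$

For $t_2\le t\le t_4$, Lemma 8 gives

$$\sum_{i<n(t)}F(i)=\alpha w(t-t_1)+O(H\kappa),\qquad\sum_{i<m(t)}G(i)\le2\alpha u(t-t_3+\lambda/3)_+.$$

Since $\eta\rho H\kappa\le1/H$, it follows that

$$z(t)+\Lambda\le\eta\alpha w\big[2(t-t_3+\lambda/3)_+-(t-t_1)\big]+o(1).$$

The bracket is at most $-\lambda/3$ on $[t_2,t_4]$, so the gate stays shut. Applying Lemma 8(b) to both sums in (4) at $t_4$ gives

$$z(t_4)=-\Lambda-\eta\alpha w\lambda+o(1).\tag{5}$$

**Step 2: the gate admits many passes and is shut from $\tau$ on.** From $t_4$ on, the trap's clock always returns $v+2\alpha$. Let $\Psi(z)=-\ln\sigma(z)$, so that $\Psi'=-(1-\sigma)$ and $|\Psi''|\le1/4$. A gate round changes $\Psi(z)$ by

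$$-\eta(1-\bar\sigma(z))(X-Y)+O(\eta^2+\eta e^{-\Lambda}).$$

The main term has the same conditional mean as

$$-\eta\,\mathbf 1[\text{the gate's clock is visited}]\,\big(2\alpha-F(n(t))\big).$$

The remainder terms sum to $o(1)$. By concentration and (5),

$$\Psi(z(t))=\Phi(n(t))+o(1),\qquad\Phi(n):=\Lambda+\eta\alpha w\lambda-\eta\sum_{i=n(t_4)}^{n-1}\big(2\alpha-F(i)\big).$$

On the interval $P=[N^*+W,\ wt_7-W)$ we have $F=2\alpha$. Since $F$ is nondecreasing, $\Phi$ attains its minimum on $P$. Lemma 8(b) and the choice of $N^*$ give

$$\Phi(n)=1+o(1)\quad(n\in P),$$

$$\Phi(n)=1+\eta\alpha(n-wt_7)+o(1)\ge80\Lambda\quad(n\ge wt_8).$$

The gate therefore always goes with probability at most $e^{-1}+o(1)<1/2$. By concentration, for $t\ge t_{13}=\tau$,

$$n(t)\ge wt_4+\tfrac92w\lambda-O(\kappa)\ge wt_8.$$

So the gate is shut from $\tau$ through the deadline.

Before $\tau$, the count $n(t)$ crosses all of $P$, which takes at least $w\lambda$ exits. During this crossing, the ratio of the pass probability to the exit probability is $1/(e-1)+o(1)>1/2$. Concentration gives at least $w\lambda/4$ passes.

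**Step 3: the trap is shut through $\tau'$.** Before $\tau$, its go probe earns at most $v$, so its logit never increases. Each pass counted in Step 2 lowers it by at least $2\eta\alpha$. The total decrease is at least $\eta\alpha w\lambda/2$.

After $\tau$, only trap rounds visit it. By concentration, at most $2u\tau'$ of these occur by the deadline. Since $\rho\ge\rho_0$, their total contribution is at most

$$2\eta Au\tau'=9984\,\eta\alpha uL\lambda\le\eta\alpha w\lambda/2.$$

**Step 4: the output caps.** Before $t_0$, the gate is shut and its clock returns $v$. Through the deadline, every rollout from the output ends in one of the two clocks, so it earns at most $v+3\alpha=v+A/32$. ∎

### D.3 Stacking the Blocks

If $\nu(b)\le1/T$ for some $1\le b<H/2$, one delay block suffices, as in Section C.2. Otherwise, apply Lemma 6 with $k=4\rho_0$ and $n=\lfloor H/(3k)\rfloor$. This gives

$$\rho_j\ge\rho_0\quad(j\ge2),\qquad\sum_{j\ge2}\ln\rho_j=\Omega(H/L).\tag{6}$$

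Every clock fits in the tree, since all blocks lie at positions below $H/2$ and $\log T=o(H)$.

Make block 1 a delay block with $(v,\delta,\tau,\tau')=(0,1/H,0,1)$. Build the others in increasing order, in *phases*. At the start of a phase, the last output is capped by some $v$ before the last deadline $\tau$. While $\tau<T$, use the following rules.

1. **If $2\tau\le T_0$,** make the next $L$ blocks damping blocks with deadline $2\tau$. For $i=0,\dots,L-1$, the $i$th uses $A=32^{-i}$ and has input capped by $v$ before $\tau-i\tau/(2L)$. The last output is capped by $v+1/H$ before $2\tau$.
2. **If $2\tau>T_0$,** use one delay block with $\delta=40/\rho_0$ and deadline $\min\{T,2\tau\}$.
3. **If either rule reaches a block with $\rho>H^3$,** make that block a delay block with $\delta=1/H$ and end the phase. Its input is capped by $v$ before $\tau/2$. Since $\rho/(40H)\ge\sqrt\rho$, we may take the deadline $\min\{T,\sqrt\rho\,\tau\}$.

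Deadlines are nondecreasing, and every completed phase at least doubles $\tau$ or reaches $T$. At most $12L$ phases end under rule 2, and together they raise $v$ by less than $0.01$. There are $o(H)$ other phases, each raising $v$ by at most $2/H$. Hence $v\le0.02$ throughout, and the reward conditions of Lemmas 7 and 9 hold.

A completed phase that multiplies $\tau$ by $\Gamma\ge2$ without reaching $T$ uses blocks with

$$\sum\ln\rho_j\le3L\ln H+2\ln\Gamma=O(L^2)\ln\Gamma.$$

If the blocks ran out while $\tau<T$, we would have $\sum_{j\ge2}\ln\rho_j=O(L^2(1+\ln T))$. For small $c$, this contradicts (6). So the deadline reaches $T$.

In each remaining block, leave the gate in its default form, and give the trap logit $-\Lambda$ and a sink of reward $0.1$. Its input is capped by $0.1$, so it stays shut through $T$ and its output has the same cap. The total exceptional probability is $O(He^{-\Lambda})+e^{-\Omega(H)}$, and Lemma 5 applies.

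For uniform $\nu$, use blocks of $\rho_0+1$ positions in place of Lemma 6. There are $\Omega(H/L)$ of them, each of ratio $\rho_0$. A phase uses at most $L$ blocks, so $\Omega(H/L^2)$ doublings are available. ∎

## Appendix E: Proof of Proposition 4

At $s_h^*$, the algorithm runs exponential weights on at most $T$ gain vectors in $[0,1]^B$. The standard regret bound with a prior [11, Chapter 2] bounds its regret against $a_h^*$ by

$$\frac1\eta\ln\frac1{\pi^{\rm ref}(a_h^*\mid s_h^*)}+\frac{\eta T}8\le(K+1)\sqrt T=:R.$$

Let $d_h(t)=V^*-V^{\pi^{(t)}}(s_h^*)\ge0$, and let $p_t$ be the conditional probability that $s_h^*$ is updated in iteration $t$. The probes are unbiased, so

$$\mathbb E\sum_{t<T}p_t\big(d_h(t)-d_{h+1}(t)\big)\le R.$$

Put $S_h=\mathbb E\sum_{t<T}d_h(t)$. Since $\nu(h)\le p_t\le\nu([0,h])$,

$$S_h\le\frac R{\nu(h)}+\frac{\nu([0,h])}{\nu(h)}S_{h+1},\qquad S_H=0.$$

Hence $S_0\le C_\nu R$. If only the starting node is updated, then $p_t=\nu(h)$ and the coefficient of $S_{h+1}$ becomes $1$. Finally, $\pi^{(t)}$ reaches a suboptimal leaf with probability at most $d_0(t)/\Delta$. Averaging over $t$ proves both bounds. ∎
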